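# How Many Times Should ForWaRD Be Run? Error Exponents for Repeated Fourier-Wavelet Deconvolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fourier-wavelet regularized deconvolution (ForWaRD) filters once in the Fourier domain and thresholds once in the wavelet domain. We ask what is gained by running it $T$ times on its own residual. We use Shannon wavelets and Besov balls with $1\le p<2$ and $s>1/p-1/2$, and we ignore logarithmic factors. For every blur with nonvanishing frequency response, composing the two single-domain error bounds $T$ times gives a lower bound on the worst-case mean-squared error (MSE) of $T$ passes. This assumes preset bounded filters and preset thresholds no lower than the universal threshold. The bound is attained, with filter gains at most three, when the response is randomly ordered within each octave and about half of each octave is comparable to its peak. For such blurs at noise variance $1/N$, order $\log\log N$ passes reach the minimax MSE, and that many can be necessary. For a two-level family of these blurs, we find the MSE exponent for every $T$. Each pass gains a power of $N$ until the minimax rate is reached, and a dense-regime rate $N^{-r}$ takes exactly $\lceil\log r/\log(1-p/2)\rceil$ passes. On this family, no neural network with $T$ hidden layers has a better exponent, whatever its width, if its layers have bounded norms and its activations have bounded slopes of bounded variation.**

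***Index Terms*—Besov spaces, deconvolution, iterative thresholding, minimax rates, network depth, wavelets.**

## I. INTRODUCTION

Deconvolution involves two representations that disagree. Sinusoids describe the amplified noise well, and wavelets describe the signal well. The ForWaRD algorithm of Neelamani, Choi, and Baraniuk [1] responds by visiting each domain once. Its authors argue that one domain is not enough, and they stop after two steps for speed. This paper determines what stopping there can cost.

### A. Problem Statement

We observe a real signal $x$ of period one through

$$y=\mathcal Hx+N^{-1/2}\gamma,\tag{1}$$

where $\gamma$ is standard white Gaussian noise and $N$ plays the role of the sample size. The known circular convolution $\mathcal H$ has a nonvanishing frequency response $H_f$. Its phase can be removed without changing the law of the noise, so we take $0<H_f\le1$. An estimate $\hat x$ is judged by the supremum of $\mathbb E\|\hat x-x\|_2^2$ over a Besov ball with $1\le p<2$.

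### B. Repeating ForWaRD

Starting from $\hat x^0=0$, a *pass* applies a regularized inverse to the residual, adds the result to the current estimate, and thresholds the wavelet coefficients:

$$\hat x^t=\operatorname{Threshold}_t\!\left(\hat x^{t-1}+\Lambda_t\mathcal H^{-1}(y-\mathcal H\hat x^{t-1})\right).\tag{2}$$

Here $\Lambda_t$ is a Fourier multiplier. The first pass is ForWaRD, except that we allow a bounded gain in addition to shrinkage. Our question is: *what is the smallest MSE that $T$ passes can achieve?*

### C. Main Results

We use Shannon wavelets and disregard logarithmic factors.

1. For every blur, a scalar recursion bounds the MSE of $T$ passes from below. The filters must be preset and bounded, and the thresholds preset and at least universal (Proposition 1).
2. The bound is attained for *shuffled* blurs. Their response is randomly ordered in each octave, with about half of the octave comparable to its peak (Proposition 2). Order $\log\log N$ passes then suffice for the minimax MSE, and this is sharp if the blur may depend on $N$ (Corollary 1).
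3. For shuffled blurs with two levels per octave, the exponent is explicit for every $T$ (Proposition 3). Any prescribed number of passes is necessary for some fixed, polynomially decaying blur.
4. On the two-level blurs, these exponents are optimal among networks of depth $T$, bounded gain, and arbitrary width (Proposition 4).

### D. Related Work

Wavelet-vaguelette deconvolution (WVD) [2], mirror wavelets [3], WaveD [4], and ForWaRD [1] each threshold once. The optimality result in [1] concerns scale-invariant blurs, for which the WVD already has the optimal rate.

Alternating deblurring and denoising is an established idea [5]–[7], and Vonesch and Unser [8] used Shannon wavelets to decouple such an iteration across subbands. These works study convergence and practical speed. In sparse recovery, the standard guarantees for iterative and learned thresholding [9], [10] give geometric convergence, and hence logarithmically many iterations. Our upper bound uses a restricted-isometry argument of the same kind, based on Rudelson and Vershynin [11], but it contracts the *exponent* of the excess error at each pass.

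Normalizing a filter to have mean one, and tracking the error by two alternating scalar maps, are ideas from orthogonal and vector approximate message passing [12], [13]. The closest lower bound we know is due to Celentano, Montanari, and Wu [14], who find the best error of first-order methods after a fixed number of iterations. They treat Gaussian matrices and signals with independent entries from a fixed law. That setting does not cover convolutions, vanishing sparsity, or polynomial rates. We know of no earlier matching bounds on deconvolution rates as a function of the number of passes.

Bamberger, Heckel, and Krahmer [15] show that two hidden layers suffice for sparse recovery when width and weights are unrestricted. Recent depth hierarchies such as [16] bound the width needed to approximate specially constructed functions. We restrict norms and leave the width free. Removing one layer at a time with a random input is inspired by random restrictions for threshold circuits [17].

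### E. Paper Organization

Section II sets up the subband problem. Section III analyzes multipass ForWaRD, Section IV derives explicit rates, and Section V treats networks. Section VI concludes. The proofs are in Appendices A–D.

## II. SUBBANDS AND SINGLE-DOMAIN BOUNDS

### A. Wavelets and Signal Class

At scale $j$ there are $n=2^j$ periodic Shannon wavelets. Their span also has an orthonormal basis of $n$ real sinusoids: two for each *interior* frequency $n/2<f<n$, and one for each endpoint. Each wavelet has energy $2/n$ at every interior frequency and $1/n$ at each endpoint. We omit the mean and the finitely many coefficients with $j<3$.

Fix $1\le p<2$, $1\le q\le\infty$, and $s>1/p-1/2$, and put

$$\rho=1-\frac p2,\qquad \kappa=\frac2p-1,\qquad a=a_j=n^{-s-1/2}.$$

Thus $p\kappa=2\rho$ and $\kappa<2s$. The ball $\Theta$ consists of the signals whose coefficient vectors $w_j$ satisfy

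$$\big\|\big(2^{-j/p}a_j^{-1}\|w_j\|_p\big)_j\big\|_q\le1 .$$

For $p>1$, this is a ball of the usual space $B^s_{p,q}$. For $p=1$, we take it as the definition.

Inverting $\mathcal H$ splits (1) into independent subband problems

$$\tilde w=w+\text{noise},\qquad w\in\mathbb R^n,\quad\|w\|_p^p\le na^p.\tag{3}$$

The noise components along the sinusoids are independent, with variances $\sigma_i^2=1/(NH_{f(i)}^2)$, where $f(i)$ is the frequency of the $i$th sinusoid. Let $\sigma_*=\min_i\sigma_i$, and let $\mathrm{MSE}_j$ denote the worst-case error in (3). For an estimator that treats the scales separately, the worst-case MSE over $\Theta$ lies between $\max_j\mathrm{MSE}_j$ and $\sum_j\mathrm{MSE}_j$.

### B. Fourier and Wavelet Error Maps

Define

$$\mathcal F(u)=\frac1n\sum_{i=1}^n\min(u,\sigma_i^2),\qquad \mathcal S(v)=\min\big(v,\;a^pv^\rho,\;a^2n^\kappa\big).\tag{4}$$

Within a factor of two, $\mathcal F(u)$ is the Wiener filter's error per coefficient for a flat signal spectrum of height $u$. Within a logarithmic factor, $\mathcal S(v)$ is the worst-case thresholding error per coefficient in noise of variance $v$ [18]. These are the Fourier and wavelet forms of the single-domain bound in [1, eq. (6)].

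We compose them:

$$u_0=a^2n^\kappa,\qquad v_t=\mathcal F(u_t),\qquad u_{t+1}=\mathcal S(v_t).\tag{5}$$

Note that $u_{t+1}\le v_t\le u_t$.

### C. Error Floor

Set

$$\mathcal E_j^\infty=\min\Big(na^2,\sum_i\sigma_i^2\Big)+n\mathcal S(\sigma_*^2),\qquad \mathcal E_j^T=\mathcal E_j^\infty+nu_T.\tag{6}$$

A standard argument, given in Appendix A, shows that every estimator satisfies

$$\mathrm{MSE}_j\ge c\,\mathcal E_j^\infty\tag{7}$$

with an absolute constant $c>0$. The term $nu_T$ will be the price of stopping after $T$ passes.

## III. MULTIPASS ForWaRD

### A. Algorithm

At each scale, start from $\hat w^0=0$ and repeat the following steps for $t=1,\dots,T$.

1) **Fourier step.** Form $z^t=\hat w^{t-1}+\Lambda_t(\tilde w-\hat w^{t-1})$. The filter $\Lambda_t$ multiplies the $i$th sinusoid by a real number $\lambda_{t,i}$ that depends only on its frequency.

2) **Wavelet step.** Set $\hat w^t=\eta_{\theta_t}(z^t)$ coefficient by coefficient.

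The rule $\eta_\theta$ may be hard thresholding, soft thresholding, or any measurable rule such that

$$\eta_\theta(z)=0\ \text{ for }|z|\le\theta,\qquad|\eta_\theta(z)|\le|z|,\qquad|\eta_\theta(z)-z|\le\theta.$$

The filters and the finite thresholds may depend on $\mathcal H$, $N$, $\Theta$, and $j$, but not on the data. We call the scheme *$B$-admissible* if

$$|\lambda_{t,i}|\le B,\qquad\theta_t^2\ge2\log n\cdot\frac1n\sum_i\lambda_{t,i}^2\sigma_i^2.\tag{8}$$

The average in (8) is the variance of the leaked noise $\Lambda_t(\tilde w-w)$ in each wavelet coefficient. The second condition therefore asks for at least the universal threshold, a convention also used in [1, Sec. VI-D].

### B. A Limit for Every Blur

**Proposition 1:** For every blur, every $T\ge1$ and $B\ge2$, and every $B$-admissible $T$-pass scheme,

$$\mathrm{MSE}_j\ge(B\log n)^{-CT^2}\,\mathcal E_j^T,\tag{9}$$

where $C$ is an absolute constant.

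The proof is in Appendix A. Its idea is that a given sparse signal benefits only from thresholds in a certain window. A higher threshold erases the signal. A lower one changes too little to improve on a linear filter. We construct $T+1$ signal ensembles with disjoint windows, so $T$ thresholds must miss one of them.

### C. Attaining the Limit

Start from any response with the following property, for some fixed $c_0>0$: in each octave, all but at most $n/4$ of the $n/2-1$ interior frequencies satisfy

$$H_f\ge c_0\max_{n/2\le f'\le n}H_{f'}.\tag{10}$$

The remaining values are unrestricted. Now sort the interior values of each octave and assign them to the interior frequencies in a uniformly random order, independently across octaves. We call the result a *shuffled blur*. It is known to the estimator. Shuffling does not change (4)–(6).

**Proposition 2:** For almost every shuffle, there is a finite $C_*$, depending only on the shuffle, $c_0$, and $p$, with the following property. For all $N$, $j$, and $T\ge1$, and for any of the thresholding rules above, some $3$-admissible $T$-pass scheme satisfies

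$$\mathrm{MSE}_j\le C_*(T\log n)^C\,\mathcal E_j^T.\tag{11}$$

The constant $C$ depends only on $p$.

Appendix B gives the scheme explicitly. Roughly, pass $t$ discards the frequencies whose noise variance exceeds the current error $u_{t-1}$, and amplifies the others so that the filter has mean close to one. Because the discarded frequencies are scattered, the distortion spreads over many wavelet coefficients. Thresholding then removes it along with the noise. The next pass distorts only the smaller remaining error and can use a lower threshold.

### D. Number of Passes

**Corollary 1:** Let $T_N=\lceil\log\log N/\log(1/\rho)\rceil$. For shuffled blurs, the following statements hold almost surely as $N\to\infty$.

a) Up to powers of $\log N$, the minimax MSE over $\Theta$ is $\max_j\mathcal E_j^\infty$, and $T_N$ passes attain it.

b) Fix $B$ and $\varepsilon>0$. There are shuffled blurs, depending on $N$, for which every $B$-admissible scheme with $T\le(1-\varepsilon)T_N$ passes exceeds the minimax MSE by more than any power of $\log N$.

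See Appendix C for the proof.

## IV. EXACT DECAY RATES

Fix $0\le\mu<\nu$. In each octave $(n/2,n]$, choose $n/4$ interior frequencies at random and call them *weak*. Put

$$H_f=\begin{cases}n^{-\nu},&f\text{ weak},\\ n^{-\mu},&\text{otherwise},\end{cases}\tag{12}$$

with $H_f=1$ for $f\le4$. This shuffled blur does not depend on $N$. It is an idealized channel with scattered deep fades.

**Proposition 3:** Fix $T\ge1$ and $B\ge3$. For almost every blur (12), the smallest worst-case MSE over $\Theta$ of a $B$-admissible $T$-pass scheme is $N^{-r_T}$ up to powers of $\log N$, where

$$r_T=\min\left\{\frac{2s}{2s+2\nu+1},\ \frac{2s-\kappa}{2s-\kappa+2\mu},\ \frac{2s-\kappa\rho^T}{2s-\kappa+2\nu+1}\right\}.\tag{13}$$

The minimax exponent is the smaller of the first two terms. Suppose that it is the first term, $r=2s/(2s+2\nu+1)$, as always happens when $\mu=0$. Then $T$ passes attain the minimax exponent if and only if

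$$(1-p/2)^T\le r.\tag{14}$$

The proof is in Appendix C. The exponent $r$ is the dense-regime exponent that appears in [1, eq. (29)]. Here it takes $\lceil\log r/\log\rho\rceil$ passes to reach, a number that is unbounded as $\nu$ grows.

For comparison, the scale-$j$ errors of the best linear estimator and of the WVD on (12) are $n\mathcal F(u_0)$ and $n\mathcal S(n^{2\nu}/N)$, up to logarithms. Table I gives an example.

**TABLE I.** MSE exponents for (12) with $s=p=1$, $\mu=1$, $\nu=3$

| Best linear | WVD | One pass | Two passes | Three passes | Minimax |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $1/8$ | $1/7$ | $3/16$ | $7/32$ | $2/9$ | $2/9$ |

## V. BEYOND FOURIER AND WAVELET STEPS

The proof of Proposition 1 counts thresholds. One might hope to evade it by using many thresholds in parallel, redundant or learned transforms, or memory of earlier passes. We now allow all of these.

A *network of depth $T$* computes

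$$z^t=G_ty+b_t+\sum_{t'<t}M_{t,t'}\,\eta^{t'}(z^{t'}),\qquad t=1,\dots,T+1,\tag{15}$$

and returns $\hat x=z^{T+1}$. The hidden vectors $z^1,\dots,z^T$ may have any finite dimensions. The $G_t$ are bounded finite-rank linear maps, the biases $b_t$ are arbitrary, and $\eta^t$ applies a possibly different scalar function to each coordinate.

The network has *gain $B$* if the following two conditions hold:

- $\|G_t\mathcal H\|\le B$ and $\|M_{t,t'}\|\le B$ in operator norm.
- Each scalar function is absolutely continuous, with a derivative bounded by $B$ and of total variation at most $B$.

Soft thresholding, the rectified linear unit, and the empirical Wiener rule $z^3/(z^2+\sigma^2)$ all qualify with $B=3$. Hard thresholding does not, but it is covered by Proposition 1. No condition like the second half of (8) is imposed.

**Proposition 4:** Fix $T\ge1$. For almost every blur (12), there is a constant $C$ such that, for all large $N$ and all $B\ge2$, every network of depth $T$ and gain $B$ satisfies

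$$\sup_{x\in\Theta}\mathbb E\|\hat x-x\|_2^2\ge(B\log N)^{-C}N^{-r_T}.\tag{16}$$

With soft thresholding, the scheme that proves Proposition 3 is a network of depth $T$ and gain three. Hence, on these blurs, repeated ForWaRD has the best exponent at every depth among all networks of gain $N^{o(1)}$.

The proof, in Appendix D, superposes $T+1$ sparse signals of rapidly decreasing heights. The tallest one moves most first-layer units away from their bends, so that layer acts almost linearly on the smaller signals. The next signal does the same to the second layer, and so on. The last signal sees an almost linear estimator.

## VI. CONCLUSIONS

The two single-domain bounds that motivate ForWaRD also govern its repetition. Composed $T$ times, they limit every admissible $T$-pass scheme, and on shuffled blurs the limit is attained up to logarithms. One pass can lose a power of $N$. On two-level blurs, no amount of width at bounded gain replaces a missing pass.

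Our schemes use knowledge of $\Theta$, and we have not optimized the logarithmic factors, so the results do not predict performance at small $N$. Proposition 2 does not cover structured blurs such as the box-car. Whether order $\log\log N$ passes suffice for every blur remains open.

## APPENDIX A: LOWER BOUNDS FOR AN ARBITRARY BLUR

In Appendices A and B, we rescale (3) so that $a=1$. Unmarked vector norms are Euclidean.

### A. Proof of (7)

Give $w$ the Fourier coordinates $\pm\tau\sigma_i$, with independent fair signs and $\tau^2=\min(1,n/\sum\sigma_i^2)$. Then $\|w\|^2\le n$, so $\|w\|_p^p\le n$. Each sign is observed at a signal-to-noise ratio of at most one. The Bayes error is therefore at least $c\min(n,\sum\sigma_i^2)$.

Next, the data can be simulated from an observation of $w$ in white noise of variance $\sigma_*^2$. Let $h=\min(\sigma_*,n^{1/p})$, and put independent values $\pm h$ on $k=\min(n,\lfloor nh^{-p}\rfloor)$ fixed wavelet coordinates. The Bayes error is at least $ckh^2\ge cn\mathcal S(\sigma_*^2)/2$. Together, the two bounds give (7).

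### B. Choosing the Signal

If $u_T\le1$, then $nu_T\le\min(n,\sum\sigma_i^2)$, and (9) follows from (7). So assume that $u_T>1$.

A *$(k,h)$-spike vector* has a uniformly random support of size $k$, on which its entries are independent and uniform on $[-h,h]$. Its covariance is $\beta^2I$, where $\beta^2=h^2k/(3n)$.

Let $\delta=(B\log n)^{-C_1T}$, with $C_1$ a large absolute constant. For $0\le i\le T$, put

$$k_i=\lceil nu_i^{-1/\kappa}\rceil,\qquad h_i=\delta^i(n/k_i)^{1/p}.$$

These spike vectors satisfy $\|w\|_p^p\le n$. Since $1<u_i\le n^\kappa$, their variances satisfy

$$\delta^{2i}u_i/6\le\beta_i^2\le\delta^{2i}u_i/3.$$

For $i<T$, let $b_i=\delta^i\sqrt{v_i}$ and $c_i=\sqrt\delta\,b_i$. Also let $b_T=\delta^T\sqrt{u_T}$, $c_T=0$, and $c_{-1}=\infty$. The $b_i$ decrease. From $u_{i+1}\le v_i^\rho$, we get $h_{i+1}\le\delta b_i$.

The $T+1$ intervals $(c_i,c_{i-1}]$ are disjoint. Let $i$ be the smallest index whose interval contains no threshold, and let $w$ be a $(k_i,h_i)$-spike vector. Every pass is now of one of two types:

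- *low*, with $\theta_t\le c_i$;
- *high*, with $\theta_t>c_{i-1}\ge h_i/\sqrt\delta$.

If $i=T$, then each earlier interval contains a threshold, so all passes are high.

### C. The Scheme Is Almost Linear

Define deterministic filters by $\Phi_0=0$ and

$$\Phi_t'=\Lambda_t+(I-\Lambda_t)\Phi_{t-1},\qquad \Phi_t=\begin{cases}\Phi'_t,&t\text{ low},\\0,&t\text{ high}.\end{cases}$$

With $K=(2B)^T$, we have $\|\Phi'_t\|\le K$. At each frequency, the response of $\Phi_T$ is at most $K$ times the largest response of a low-pass-index filter $\Lambda_t$, in absolute value.

Let $\epsilon=1/(4\log n)$. Let $\Omega_1$ be the event that $\|\Lambda_t(\tilde w-w)\|_\infty\le(1-\epsilon)\theta_t$ for all $t$. By (8), each of these $nT$ scalar inequalities fails with probability at most $n^{-(1-\epsilon)^2}\le\sqrt e/n$. Šidák's inequality [19] states that, for centered jointly Gaussian variables, the probability that all lie in given symmetric intervals is at least the product of the individual probabilities. Since $n\ge8$, it gives $\mathbb P(\Omega_1)\ge e^{-2T}$. This event is independent of $w$.

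Let $\Omega_2$ be the event that $\|\Phi_t'w\|_\infty\le\epsilon h_i/(2\sqrt\delta)$ for all $t$. Hoeffding's inequality, conditional on the support, gives

$$\mathbb P(\Omega_2^c)\le2nT\exp\big(-\epsilon^2/(8\delta K^2)\big).\tag{17}$$

Work on $\Omega_1\cap\Omega_2$. Write $e_t=\hat w^t-\Phi_tw$ and $d=(I-\Lambda_t)e_{t-1}$. Then

$$z^t=\Phi_t'w+\Lambda_t(\tilde w-w)+d.$$

If $t$ is low, then $|e_{t,\ell}|\le|d_\ell|+2\theta_t$. If $t$ is high, coordinate $\ell$ survives only when $|d_\ell|>\epsilon\theta_t/2$, so $|e_{t,\ell}|\le3|d_\ell|/\epsilon$. Since $\|d\|\le2B\|e_{t-1}\|$, induction gives

$$\|e_T\|^2\le4(6B/\epsilon)^{2T}\delta\,nb_i^2.\tag{18}$$

### D. The Linear Part Has Large Error

We claim that

$$\mathbb E\|(I-\Phi_T)w\|^2\ge nb_i^2/16.\tag{19}$$

If $i=T$, then $\Phi_T=0$, and (19) follows from $\beta_T^2\ge b_T^2/6$.

If $i<T$, let $\varphi_l$ be the responses of $\Phi_T$. Applying (8) to each low $t$ gives $\sum_l\varphi_l^2\sigma_l^2\le TK^2\delta\,nb_i^2$. On the other hand,

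$$\sum_l\big[(1-\varphi_l)^2\beta_i^2+\varphi_l^2\sigma_l^2\big]\ge\frac n2\mathcal F(\beta_i^2)\ge\frac{nb_i^2}{12}.$$

The last step uses $\mathcal F(cu)\ge c\mathcal F(u)$ for $c\le1$. Subtracting proves (19) when $C_1$ is large.

We always have $\|w\|^2\le3n\beta_i^2\le n^2b_i^2$. By (17), for large $C_1$, the event $\Omega_2^c$ contributes at most $nb_i^2/32$ to (19). Using (18) and independence,

$$\mathbb E\|\hat w^T-w\|^2\ge e^{-2T}nb_i^2\left(\frac1{64}-4(6B/\epsilon)^{2T}\delta\right)\ge\frac{e^{-2T}\delta^{2T}}{100}\,nu_T.$$

Together with (7), this proves Proposition 1. $\square$

## APPENDIX B: UPPER BOUND FOR SHUFFLED BLURS

Let $\|g\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $g$ in magnitude. Let $\|A\|_{[k]}$ be the largest operator norm of a principal submatrix of $A$ of order at most $k$. Both refer to wavelet coordinates.

### A. Spreading of the Distortion

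For $m\in\{0,1,2,4,\dots,n/4\}$, let $P_m$ project onto the $m$ noisiest interior frequencies together with the two endpoint sinusoids. Ties are broken before shuffling. Put $\phi=m/(n/2-1)\le2/3$.

**Lemma 1:** Almost surely, there is a finite $C_2\ge1$ such that, with $L=C_2j^8$, the following hold for all $j$, all such $m$, all $1\le k\le n$, and all $g$:

$$\|P_m-\phi I\|_{[k]}\le L\big(\sqrt{\phi k/n}+k/n\big),\tag{20}$$

$$\|(P_m-\phi I)g\|_{(k)}\le CL\big(\sqrt{\phi k/n}\,\|g\|+\|g\|_1/\sqrt n\big).\tag{21}$$

*Proof:* We use the main lemma of [11, Sec. 3]. If $V_1,\dots,V_m\in\mathbb C^n$, $m\le n$, have entries bounded by $n^{-1/2}$, and the $\varepsilon_l$ are independent fair signs, then

$$\mathbb E\Big\|\sum\varepsilon_lV_lV_l^*\Big\|_{[k]}\le Cj^2\sqrt{k/n}\;\Big\|\sum V_lV_l^*\Big\|_{[k]}^{1/2}.$$

The complex exponentials at the positive interior frequencies have orthonormal coefficient vectors with entries of modulus $n^{-1/2}$. Draw $m$ of them with replacement, and let $X$ be the expected $[k]$-norm of the centered sum of their outer products. Symmetrization gives

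$$X\le Cj^2\sqrt{k/n}\,\sqrt{X+\phi},\qquad\text{so}\qquad X\le Cj^4\big(\sqrt{\phi k/n}+k/n\big).$$

Sampling without replacement does not increase the expectation of a convex function of the sum [20], [21], so the same bound holds for the shuffle. Twice the real part of the uncentered sum is the projection onto the selected real sinusoids. The endpoint projection has $[k]$-norm at most $2k/n$. Hence the bound also holds for $\mathbb E\|P_m-\phi I\|_{[k]}$.

There are $O(j^2)$ pairs $(m,k)$ with $k$ a power of two. By Markov's inequality, (20) holds for all of them, with an absolute constant, outside an event of probability $j^{-2}$. Monotonicity in $k$ covers the other $k$. By the Borel–Cantelli lemma, only finitely many scales are exceptional, and enlarging $C_2$ covers those.

For (21), sort the entries of $g$ and split them into blocks of size $k'$. The Euclidean norms of the blocks sum to at most $\|g\|+\|g\|_1/\sqrt{k'}$.

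If $k\le\phi n$, take $k'=k$ and apply (20) at order $\min(2k,n)$ to each block.

If $k>\phi n$, note that (20) gives $\|P_m\|_{[k']}\le3Lk'/n$ whenever $k'\ge\phi n$. Since $P_m$ is a projection, $\|P_mg\|_{(k)}\le\sqrt{3Lk/n}\,\|P_mg\|$. Blocks of size $k'=\lfloor\phi n\rfloor+1$ give

$$\|P_mg\|\le\sqrt{3L}\,\big(\sqrt\phi\,\|g\|+2\|g\|_1/\sqrt n\big).$$

Combining these bounds with $\phi\le\sqrt{\phi k/n}$ proves (21). $\square$

### B. One Wavelet Step

**Lemma 2:** Let $\|w\|_p^p\le n$, $\theta\ge1$, and $k=\lceil n\theta^{-p}\rceil$. If $\|\xi\|_{(k)}\le\theta\sqrt k/2$, then $\Delta=\eta_\theta(w+\xi)-w$ satisfies

$$\|\Delta\|^2\le Cn\theta^{2\rho},\qquad\|\Delta\|_1\le Cn,\tag{22}$$

with an absolute constant $C$.

*Proof:* Let $S$ be the set of coordinates where $|w_\ell|>\theta/2$ or $|\xi_\ell|>\theta/2$. Then $|S|\le4n\theta^{-p}+k-1\le5n\theta^{-p}$.

Outside $S$, the output is zero. These coordinates contribute at most $n\theta^{2-p}$ to $\|\Delta\|^2$ and at most $\|w\|_1\le n$ to $\|\Delta\|_1$.

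If $S$ is nonempty, then $k\le6n\theta^{-p}$. The error on $S$ has Euclidean norm at most $\|\xi_S\|+\theta\sqrt{|S|}\le C\theta\sqrt k$. Its $\ell_1$ norm is therefore at most $C\theta k\le Cn\theta^{1-p}\le Cn$. $\square$

### C. Proof of Proposition 2

Two cases are immediate. If $\sum\sigma_i^2\le n$, use $\Lambda_t=I$ and the universal threshold. The error is at most $C\log n\sum\sigma_i^2$. If $\sigma_*^2\ge n^{2/p}$, use $\Lambda_t=0$. The error is at most $n^{2/p}=n\mathcal S(\sigma_*^2)$.

In the remaining case, put

$$\omega_t=\max(1,\sigma_*^2,v_{t-1}),\qquad\bar u_t=\max(1,\sigma_*^2,u_t).$$

If $v_{t-1}>1$, then $u_t=v_{t-1}^\rho$. It follows from the definitions that

$$\mathcal F(\bar u_{t-1})\le\omega_t,\qquad\omega_t^\rho\le\bar u_t,\qquad n\omega_T^\rho\le\mathcal E_j^T.\tag{23}$$

Count the interior frequencies whose noise variance exceeds $\bar u_{t-1}$. If the count is positive, round it up to a power of two. Cap the result at $n/4$, and call it $m_t$. With $\phi_t=m_t/(n/2-1)$, choose

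$$\Lambda_t=\frac{I-P_{m_t}}{1-\phi_t},\qquad\theta_t^2=\Gamma\omega_t,\qquad\Gamma=C_3(T\log n)^{C_4}.\tag{24}$$

Here $C_4$ is large in terms of $p$, and $C_3$ is large in terms of $p$, $c_0$, and $C_2$.

The filter responses lie in $[0,3]$. The choice of $m_t$ gives $\phi_t\bar u_{t-1}\le C\mathcal F(\bar u_{t-1})\le C\omega_t$. Either all retained variances are at most $\bar u_{t-1}$, or the cap applies and (10) bounds them by $c_0^{-2}\sigma_*^2$. In both cases, the leaked noise variance is at most $C\omega_t$. Thus the scheme is $3$-admissible.

Let $\Omega$ be the event that $\|\Lambda_t(\tilde w-w)\|_\infty\le\theta_t/4$ for all $t$. Then $\mathbb P(\Omega^c)\le2nTe^{-c\Gamma}$. We show by induction that, on $\Omega$, the error $\Delta_t=\hat w^t-w$ satisfies (22) with $\theta=\theta_t$.

By the induction hypothesis and (23),

$$\|\Delta_{t-1}\|^2\le Cn\Gamma^\rho\bar u_{t-1},\qquad\|\Delta_{t-1}\|_1\le Cn.$$

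These bounds also hold for $\Delta_0=-w$. The input to the wavelet step satisfies

$$z^t-w=\frac{P_{m_t}-\phi_tI}{1-\phi_t}\,\Delta_{t-1}+\Lambda_t(\tilde w-w).$$

Let $k=\lceil n\theta_t^{-p}\rceil$. By (21), the $(k)$-norm of the first term, divided by $\theta_t\sqrt k$, is at most

$$\frac{CL}{\theta_t}\Big(\sqrt{\Gamma^\rho\phi_t\bar u_{t-1}}+\sqrt{n/k}\Big)\le CL\big(\Gamma^{-(1-\rho)/2}+\Gamma^{-\rho/2}\big)\le\frac14.$$

On $\Omega$, the second term contributes at most $1/4$. Lemma 2 now completes the induction. The dependence of $\Delta_{t-1}$ on the noise is harmless, because (21) holds for all $g$.

Thus $\|\Delta_T\|^2\le C\Gamma^\rho\mathcal E_j^T$ on $\Omega$. To handle $\Omega^c$, note that

$$\|\hat w^t\|\le2\|\hat w^{t-1}\|+3\|w\|+\|\Lambda_t(\tilde w-w)\|$$

always holds, and that $\omega_t\le n^2$. Hence $(\mathbb E\|\Delta_T\|^4)^{1/2}\le C4^Tn^3$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $1\le\mathcal E_j^T$ to the MSE. This proves (11). $\square$

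## APPENDIX C: RATES AND PASS COUNTS

Set to zero all scales with $n^{\kappa-2s}\le1/N$. This costs $O(1/N)$, which is $O(\mathcal E_3^\infty)$ because $H_f\le1$. Only $O(\log N)$ scales remain, and each has $\log n=O(\log N)$. Up to powers of $\log N$, sums over scales can therefore be replaced by maxima.

### A. Proof of Corollary 1

By (5), $u_T\le a^2n^{\kappa\rho^T}$ and $nu_T\le\sum\sigma_i^2$. Hence $\mathcal E_j^T\le2n^{\kappa\rho^T}\mathcal E_j^\infty$. For $T=T_N$, we have $\rho^T\le1/\log N$, so this factor is bounded on the remaining scales. Part a) follows from (7) and (11).

For b), take $H_f=1$ except at $n/4$ random interior frequencies of one octave with $n\asymp N^{1/(2s+1)}$, where $H_f=1/N$. Then $\max_j\mathcal E_j^\infty\asymp n^{-2s}$. In that octave, $\mathcal F(u)\ge u/2$ for $u\le u_0$. Since $\mathcal S(cv)\ge c\mathcal S(v)$ for $c\le1$, we get

$$nu_T\ge2^{-T}n^{-2s+\kappa\rho^T}.$$

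For $T\le(1-\varepsilon)T_N$, Proposition 1 and part a) show that the ratio of the MSE to the minimax MSE is at least

$$\exp\big(c(\log N)^\varepsilon-C(\log\log N)^3\big).$$

This exceeds every power of $\log N$. $\square$

### B. Proof of Proposition 3

We maximize the three terms of $\mathcal E_j^T$ over $n$. Each is, within constants, a piecewise power of $n$, so it suffices to examine its breakpoints.

The first term is comparable to $\min(n^{-2s},n^{2\nu+1}/N)$. Its maximum has order $N^{-r}$.

The second is comparable to $n\mathcal S(n^{2\mu}/N)$. Its two breakpoint values are

$$N^{-2s/(2s+2\mu+1)}\le N^{-r}\qquad\text{and}\qquad N^{-(2s-\kappa)/(2s-\kappa+2\mu)}.$$

For the third, half of the sinusoids are weak, so $\mathcal F(u)\asymp\min(u,n^{2\nu}/N)$. With $U=\min(n^\kappa,n^{2s+2\nu+1}/N)$, recursion (5) gives

$$nu_T\asymp n^{-2s}\min\big(U,U^{\rho^T}\big).$$

At $U=1$, this has order $N^{-r}$. The other breakpoint is

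$$n_1=N^{1/(2s-\kappa+2\nu+1)},\tag{25}$$

where the value has order $n_1^{-2s+\kappa\rho^T}$. Beyond $n_1$, the expression decreases.

Thus $\max_j\mathcal E_j^T\asymp N^{-r_T}$. Propositions 1 and 2 give (13), and Corollary 1 gives the minimax exponent. Finally, the third term of (13) is at least $r$ exactly when $2s-\kappa\rho^T\ge2s-\kappa r$, which is (14). $\square$

## APPENDIX D: LOWER BOUND FOR NETWORKS

Constants in this appendix may depend on $T$. The first two terms of (13) follow from (7), so only the third needs proof.

Let $n=2^j\in[n_1,2n_1)$. We use signals at this scale only, and project the output onto it. Let $P$ be the projection onto its weak sinusoids, which has rank $n/2$. Apply (20) with $m=n/4$ and subtract the endpoint projection. With $L'=CL^2$, we get

$$\|Pg\|\ge\|g\|/2\quad\text{whenever }g\text{ has at most }n/L'\text{ nonzero entries}.\tag{26}$$

### A. The Input

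Let $\delta\le1/6$ be a parameter, to be fixed below. If $\delta^2n^{\rho^T}<1$, then (7) already gives the lower bound $cna^2\ge c\,\delta^{2\kappa}n^{-2s+\kappa\rho^T}$, which is our target (32). So assume that $\delta^2n^{\rho^T}\ge1$.

For $0\le i\le T$, let $\xi_i$ be independent $(k_i,h_i)$-spike vectors with

$$k_i=\lceil\delta^{-2}n^{1-\rho^i}\rceil\le n,\qquad h_i=\frac a{T+1}(n/k_i)^{1/p}.$$

The signal $w=\sum\xi_i$ always lies in the ball. The variances $\beta_i^2=h_i^2k_i/(3n)$ satisfy

$$\beta_i^2\asymp a^2\delta^{2\kappa}n^{\kappa\rho^i},\qquad\beta_{i+1}\le h_{i+1}\le3\delta\beta_i.\tag{27}$$

Put $\zeta_i=\xi_i+\beta_iPZ_i$, where the $Z_i$ are independent standard Gaussian vectors. Let $S_i=\zeta_0+\dots+\zeta_i$ and $S_{-1}=0$.

Since $n\ge n_1$, we have $\sum\beta_i^2\le a^2n^\kappa\le n^{2\nu}/N$. The Gaussian terms can therefore be taken out of the observation noise. That is, we can realize the data as $y=\mathcal HS_T+\gamma'$, with $\gamma'$ Gaussian and independent of all $\xi_i$ and $Z_i$. Condition on $\gamma'$ and absorb it into the biases. Each $z^t$ is now a deterministic function of an input in $\mathbb R^n$, evaluated at $S_T$.

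### B. Moments and Anticoncentration

For a unit vector $g$, conditioning on the support of $\xi_i$ gives

$$\mathbb E\langle g,\zeta_i\rangle^2\le2\beta_i^2,\qquad\mathbb E\langle g,\zeta_i\rangle^4\le Ch_i^2\beta_i^2.\tag{28}$$

We also claim that, for every real $b$ and every $\tau>0$,

$$\mathbb P\big(|\langle g,\zeta_i\rangle-b|\le\tau\beta_i\big)\le CL'(\tau+\delta^2).\tag{29}$$

Let $E=\{\ell:|g_\ell|\ge1/(5\sqrt n)\}$, so that $\|g_{E^c}\|\le1/5$.

If $|E|\le n/L'$, then (26) gives $\|Pg\|\ge\frac12\cdot\frac45-\frac15=\frac15$. The Gaussian part of $\zeta_i$ then proves (29).

Otherwise, the number of support points of $\xi_i$ in $E$ is hypergeometric, with mean at least $k_i/L'$ and variance at most its mean. It is at least $k_i/(2L')$ outside an event of probability $4L'/k_i\le4L'\delta^2$. Given such a support, $\langle g,\xi_i\rangle$ is a sum of independent uniform variables with variance at least $\beta_i^2/(50L')$. Its density is symmetric and log-concave, and such a density is bounded by the reciprocal of its standard deviation [22]. This proves (29).

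### C. Linearizing One Layer at a Time

Take right-continuous versions of all derivatives. Define recursively

$$A_t=G_t\mathcal H+\sum_{t'<t}M_{t,t'}D_{t'}A_{t'},\qquad c^t=z^t(S_{t-2})+A_t\zeta_{t-1},$$

where $D_t$ is the diagonal matrix of the slopes of $\eta^t$ at $c^t$. The map $A_t$ depends only on $\zeta_0,\dots,\zeta_{t-2}$, while $c^t$ and $D_t$ depend only on $\zeta_0,\dots,\zeta_{t-1}$.

With $K=(2B^2)^{T+1}$, we have $\|A_t\|\le K$. Its domain has dimension $n$, so its Frobenius norm satisfies $\|A_t\|_F^2\le K^2n$, regardless of the width.

For $t-1\le i\le T$, let

$$e_{t,i}=z^t(S_i)-z^t(S_{i-1})-A_t\zeta_i.$$

Put $Q=C_5B^4K^2L'$, with $C_5$ large, and set

$$\delta=(16Q^{3/2})^{-3^T/2},\qquad\epsilon_1=\delta^2,\qquad\epsilon_{t+1}=Q\epsilon_t^{1/3}.$$

The numbers $\epsilon_1,\dots,\epsilon_{T+1}$ increase, and $\epsilon_{T+1}\le Q^{3/2}\delta^{2/3^T}=1/16$. We prove by induction on $t$ that

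$$\mathbb E\|e_{t,i}\|^2\le\epsilon_t\,n\beta_i^2\qquad(t-1\le i\le T).\tag{30}$$

For $t=1$, the error vanishes. Assume (30) up to $t\le T$, and fix $i\ge t$. Write $z^t(S_{i-1})=c^t+d$, where

$$d=e_{t,t-1}+\sum_{l=t}^{i-1}(A_t\zeta_l+e_{t,l}).$$

By (27), (28), and (30), $\mathbb E\|d\|^2\le CK^2\epsilon_tn\beta_{t-1}^2$. The triple $(A_t,c^t,d)$ is independent of $\zeta_i$.

The error after the nonlinearity is

$$\chi_{t,i}=\eta^t(z^t(S_i))-\eta^t(z^t(S_{i-1}))-D_tA_t\zeta_i.$$

Consider one unit, and write $\chi,e,c,d$ for its coordinates of these vectors. Let $g$ be its row of $A_t$, and let $\Delta=\langle g,\zeta_i\rangle$. Let $\mathfrak m$ be the total variation measure of its slope, whose mass is at most $B$. Then

$$|\chi|\le B|e|+|\Delta|\;\mathfrak m\big([c-|d|-|\Delta|,\;c+|d|+|\Delta|]\big).$$

If $g=0$, only the first term is present. Otherwise, put $\tau=\epsilon_t^{1/3}$ and $R=\tau\beta_{t-1}\|g\|$. Separating the case $\max(|d|,|\Delta|)\le R$ from its complement gives

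$$\chi^2\le2B^2e^2+2\Delta^2\left(B\,\mathfrak m([c-2R,c+2R])+B^2\,\frac{d^2+\Delta^2}{R^2}\right).\tag{31}$$

First average (31) over $\zeta_i$, using (28) and $h_i\le3\delta\beta_{t-1}$. Next, given $\zeta_0,\dots,\zeta_{t-2}$, the variable $c$ is a constant plus $\langle g,\zeta_{t-1}\rangle$. By Fubini's theorem and (29), the conditional mean of $\mathfrak m([c-2R,c+2R])$ is at most $CBL'(\tau+\delta^2)$.

Summing over the units, and using $\sum\|g\|^2\le K^2n$, we obtain

$$\begin{aligned}\mathbb E\|\chi_{t,i}\|^2&\le CB^2\beta_i^2\left(\epsilon_tn+K^2nL'(\tau+\delta^2)+\frac{\mathbb E\|d\|^2}{\tau^2\beta_{t-1}^2}+\frac{K^2n\delta^2}{\tau^2}\right)\\&\le CB^2K^2L'\epsilon_t^{1/3}\,n\beta_i^2.\end{aligned}$$

The same bound holds for the earlier layers. Since $e_{t+1,i}=\sum_{t'\le t}M_{t+1,t'}\chi_{t',i}$, this proves (30) for $t+1$ when $C_5$ is large.

### D. The Last Component

Put $A=A_{T+1}$. The estimation error is

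$$z^{T+1}(S_T)-w=b+(A-I)\xi_T+\beta_TAPZ_T+e_{T+1,T},$$

where $b$ and $A$ are independent of $(\xi_T,Z_T)$. The sum of the first three terms has mean square at least

$$\beta_T^2\,\mathbb E\big(\|A-I\|_F^2+\|AP\|_F^2\big)\ge\tfrac12\beta_T^2\|P\|_F^2=n\beta_T^2/4.$$

By (30), the last term has mean square at most $n\beta_T^2/16$. The triangle inequality and (27) give

$$\mathbb E\|\hat x-x\|_2^2\ge n\beta_T^2/16\ge c\,\delta^{2\kappa}n^{-2s+\kappa\rho^T}.\tag{32}$$

This holds for every value of $\gamma'$, and hence unconditionally. The signal always lies in $\Theta$, so (32) also bounds the worst-case MSE. Finally, $\delta\ge(B\log N)^{-C}$ and $n\asymp n_1$. This gives the third exponent in (13) and proves Proposition 4. $\square$
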